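\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\PH}{\ensuremath{\mathsf{PH}}}
\newcommand{\PSpace}{\ensuremath{\mathsf{PSpace}}}
\newcommand{\NPpoly}{\ensuremath{\mathsf{NP/poly}}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\nnf}{\mathsf{nnf}}
\newcommand{\nf}{\mathsf{nf}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\unc}{\mathsf{unc}}

\begin{document}

\title{Complete Symmetry Breaking in Bounded Fitting for \ALC{} and Its Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
SAT-based bounded fitting searches through all concepts of a given size, and implementations add clauses that keep the solver from visiting equivalent concepts. We ask whether polynomially many clauses can remove all such symmetries, and answer the question for the description logic \ALC{} and each of its syntactic fragments. For 14 of the 32 fragments, including \EL, they can. For the other 18, including propositional logic, any polynomial-size choice of clauses leaves $2^{k^{1-\varepsilon}}$ equivalent concepts of size $k$ for infinitely many $k$, unless $\coNP\subseteq\NPpoly$. This holds even if the clauses use auxiliary variables and take unlimited time to compute. We also determine exactly what complete symmetry breaking would require: it is equivalent to $\coNP\subseteq\NPpoly$ for eight of these fragments, and to $\PSpace\subseteq\NPpoly$ for the remaining ten, among them \ALC.
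\end{abstract}

\section{Introduction}

\emph{Bounded fitting} learns a formula from positive and negative examples by asking, for $k=1,2,\ldots$, whether some formula of size $k$ fits them. It returns a smallest fitting formula and therefore generalizes from few examples, and each round can be handed to a SAT solver. The approach has been used for temporal logics~\cite{NG18,PSS24} and for description logics~\cite{CFJL23,FJV25,FJV26}. Funk, Jung, and Voellmer~\cite{FJV25} develop it for \ALC{} and for all fragments $\Lmc(O)$ given by a set $O\subseteq\{\neg,\sqcap,\sqcup,\exists,\forall\}$ of constructors.

Their encoding has one part that describes the syntax trees with $k$ nodes and another that evaluates a tree on the examples. Many models of the first part describe equivalent concepts, so the solver may reject the same hypothesis many times. They call this \emph{symmetry} and counter it with clauses that fix the topology of the tree and forbid certain patterns. Clauses with the same purpose are used in syntax-guided synthesis~\cite{RT17}. Funk et al.\ note that symmetries remain, and they expect that removing all of them would take many clauses~\cite[Section~5.1]{FJV25}.

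In this paper, we ask whether that is so. \emph{For which $O$ can polynomially many clauses reduce the search space to one concept per equivalence class? Where they cannot, how many duplicates must remain?} We place few restrictions on the clauses. They may use auxiliary variables, select any representatives, and be precomputed with unlimited resources. They only have to keep a smallest concept of every class, since bounded fitting would otherwise cease to return smallest fittings.

\begin{table}[t]
\caption{Existence of complete symmetry breakers of polynomial size.}\label{tab:main}
\centering
\begin{tabular}{l@{\quad}p{6.3cm}@{\quad}l}
\toprule
Kind & Constructor sets $O$ & Existence\\
\midrule
tame (14) & subsets of $\{\neg,\exists,\forall\}$, $\{\exists,\sqcap\}$, $\{\exists,\sqcup\}$, $\{\forall,\sqcap\}$, or $\{\forall,\sqcup\}$ & always\\[2pt]
intermediate (8) & $\{\sqcap,\sqcup\}$, $\{\neg,\sqcap\}$, $\{\neg,\sqcup\}$, $\{\neg,\sqcap,\sqcup\}$, $\{\exists,\sqcap,\sqcup\}$, $\{\forall,\sqcap,\sqcup\}$, $\{\exists,\forall,\sqcap\}$, $\{\exists,\forall,\sqcup\}$ & iff $\coNP\subseteq\NPpoly$\\[2pt]
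rich (10) & $\{\exists,\forall,\sqcap,\sqcup\}$, and all sets that contain $\neg$, a quantifier, and a binary connective & iff $\PSpace\subseteq\NPpoly$\\
\bottomrule
\end{tabular}
\end{table}

We prove three results, which give the classification in Table~\ref{tab:main}. First, in the \emph{tame} fragments all symmetries can be broken by clauses computable in polynomial time (Theorem~\ref{thm:tame}). This is the easy part and rests on normal forms, in particular on that of K\"usters for \EL~\cite{Kue01}.

Second, every other fragment is exponentially far from this situation. Unless $\coNP\subseteq\NPpoly$, which would collapse the polynomial hierarchy~\cite{Yap83}, clauses of polynomial size leave $2^{k^{1-\varepsilon}}$ pairwise equivalent concepts of size $k$, for every $\varepsilon>0$ and infinitely many $k$ (Theorem~\ref{thm:redundancy}). The exponent is nearly optimal, as there are only $2^{O(k\log k)}$ concepts of size $k$ over a signature of polynomial size.

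Finally, we show that for each of these fragments the existence of complete symmetry breakers is \emph{equivalent} to an inclusion between complexity classes (Theorem~\ref{thm:exact}). The resulting three levels are not visible in size-restricted fitting itself, which is \NP-complete for every fragment with a quantifier~\cite{FJV25}.

Earlier lower bounds for symmetry breaking concern groups that permute the variables of a formula. Selecting the lexicographically least member of every orbit is \NP-hard~\cite{CGLR96}. Closest to our setting, Anders, Brenner, and Rattan~\cite{ABR24} allow arbitrary representatives and auxiliary variables, and show that efficient complete breaking of row-column symmetries would put graph isomorphism into \coNP. We are not aware of any such bound for logical equivalence. Hardness of equivalence or of formula minimization~\cite{HW02,BU11} does not directly give one, because the clauses never have to find the representative of a given concept. Anders et al.\ use two distinct representatives as a certificate of inequivalence. We adopt this idea for the rich fragments, where the work lies in controlling the shape of all smallest concepts in a class. For propositional logic it yields nothing, since inequivalence is in \NP{} anyway. There we start from the theorem of Hemaspaandra, Naik, Ogihara, and Selman that no \NP{} machine can single out one satisfying assignment unless the polynomial hierarchy collapses~\cite{HNOS96}; see~\cite{FG11} for its connection to canonical forms. We replace their selection argument by a hybrid argument that gives an exponential bound.

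\section{Preliminaries}\label{sec:prelims}

We follow the notation of~\cite{FJV25}. For $O\subseteq\{\neg,\sqcap,\sqcup,\exists,\forall\}$, the \emph{$\Lmc(O)$ concepts} are built from concept names, $\top$, and $\bot$ with those of the constructors $\neg C$, $C\sqcap D$, $C\sqcup D$, $\exists r.C$, $\forall r.C$ that belong to $O$, where $r$ is a role name. Allowing all five gives \ALC. An \emph{interpretation} is a directed graph whose nodes are labeled with sets of concept names and whose edges are labeled with role names. The Boolean constructors have their usual meaning, and $\exists r.C$ (resp.\ $\forall r.C$) holds at an element if $C$ holds at some (resp.\ every) $r$-successor. We write $C\sqsubseteq D$ if $D$ holds wherever $C$ does, and $C\equiv D$ if the converse holds too. We abbreviate $i$ nested quantifiers by $\exists r^i$ or $\forall r^i$. A \emph{signature} is a finite set of concept and role names.

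The \emph{size} $\size{C}$ counts the nodes of the syntax tree of $C$. An $\Lmc(O)$ concept is \emph{minimal} if no smaller $\Lmc(O)$ concept is equivalent to it. The negation normal form of $C$ is $\nnf(C)$, and \emph{AC} stands for associativity and commutativity of $\sqcap$ and $\sqcup$. To \emph{delete} a child of a binary node means to replace that node with its other child. Deleting a subconcept with $\ell$ leaves and $j$ unary nodes saves $2\ell+j$ nodes. The following simple facts are proved in the appendix.

\begin{lemma}\label{lem:basic}
Let $D$ be an $\Lmc(O)$ concept.
\begin{enumerate}
\item Suppose that $D$ is quantifier-free, has $j$ leaves labeled $\top$ or $\bot$, and is not equivalent to $\top$ or $\bot$. Then deletions turn $D$ into an equivalent concept of size at most $\size{D}-2j$.
\item If $D$ is minimal and equivalent to an \ALC{} concept $C$, then every concept or role name in $D$ occurs in $C$.
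\end{enumerate}
\end{lemma}

Let $\varphi_{k,\Sigma}$ be the part of the SAT encoding that describes the syntax trees of $\Lmc(O)$ concepts of size $k$ over $\Sigma$; it is called $\varphi_1$ in~\cite{FJV25}. Its \emph{syntax variables} specify the labels and children of the nodes $1,\ldots,k$. We use only that $\varphi_{k,\Sigma}$ has polynomial size, that the concept encoded by a model can be read off in polynomial time, and that a model encoding a given concept can be computed in polynomial time, say by numbering its nodes breadth-first.

\begin{definition}\label{def:breaker}
Let $\Psi=(\psi_{k,\Sigma})$ be a family of CNF formulas over the syntax variables and arbitrary further variables. A concept of size $k$ \emph{survives} $\psi_{k,\Sigma}$ if it is encoded by a model of $\varphi_{k,\Sigma}\wedge\psi_{k,\Sigma}$. We call $\Psi$ a \emph{symmetry breaker} for $\Lmc(O)$ if, for every $\Sigma$ and every $\Lmc(O)$ concept $C$ over $\Sigma$, some minimal $D\equiv C$ survives $\psi_{\size{D},\Sigma}$.

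The \emph{redundancy} $\rho_\Psi(k,\Sigma)$ is the largest number of pairwise equivalent concepts that survive $\psi_{k,\Sigma}$. We call $\Psi$ \emph{complete} if its redundancy never exceeds $1$, and \emph{polynomial} if the size of $\psi_{k,\Sigma}$ is polynomial in $k+|\Sigma|$.
\end{definition}

The survival condition is exactly what bounded fitting needs in order to return a smallest fitting on every input. It is clearly sufficient. For necessity, take a minimal $C$. For each inequivalent concept over $\Sigma$ of size at most $\size{C}$, pick an example on which the two disagree, and label it according to $C$. The smallest fittings of these examples are the minimal concepts equivalent to $C$.

\begin{example}
The concepts $(A_1\sqcap(A_2\sqcup A_3))\sqcup(A_2\sqcap A_3)$ and $(A_2\sqcap(A_1\sqcup A_3))\sqcup(A_1\sqcap A_3)$ both say that at least two of the three names hold. They have the same topology and are not equal up to AC. A complete symmetry breaker lets at most one of them survive.\hfill$\dashv$
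\end{example}

Exchanging $\top/\bot$, $\sqcap/\sqcup$, and $\exists/\forall$ maps $\Lmc(O)$ bijectively to its \emph{dual} fragment and preserves size and equivalence~\cite[Section~2]{FJV25}. Symmetry breakers transfer along this map by renaming variables, so it suffices to treat one of any two dual fragments.

\section{Tame Fragments}\label{sec:tame}

We use the terms \emph{tame}, \emph{intermediate}, and \emph{rich} as defined in Table~\ref{tab:main}. In the tame case, every equivalence class can be confined to a single assignment in a single round.

\begin{theorem}\label{thm:tame}
If $O$ is tame, then $\Lmc(O)$ has a complete symmetry breaker such that $\psi_{k,\Sigma}$ is computable in time polynomial in $k+|\Sigma|$. Only minimal concepts survive, each through exactly one assignment to the syntax variables.
\end{theorem}

\begin{proof}
It suffices to compute in polynomial time a minimal concept $\can(C)\equiv C$ that depends only on the equivalence class of $C$. Then $\psi_{k,\Sigma}$ is the Tseitin encoding of a circuit that accepts the breadth-first encodings of the concepts $C$ with $\can(C)=C$. Uniqueness up to AC is enough, since conjuncts can be sorted. By duality there are three cases.

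\smallskip\noindent\emph{Case $O\subseteq\{\exists,\sqcap\}$.} A concept that contains $\bot$ is equivalent to $\bot$. Any other concept is satisfiable, and we exhaustively apply to it, modulo AC, the rules $C\sqcap\top\to C$, $A\sqcap A\to A$, and $\exists r.C\sqcap\exists r.D\to\exists r.C$ if $C\sqsubseteq D$. This takes polynomial time, and equivalent concepts give the same result up to AC~\cite{Kue01}. As each rule decreases the size, the result is minimal.

\smallskip\noindent\emph{Case $O=\{\forall,\sqcap\}$.} Use the size-decreasing rules $C\sqcap\top\to C$, $C\sqcap\bot\to\bot$, $A\sqcap A\to A$, $\forall r.\top\to\top$, and $\forall r.C\sqcap\forall r.D\to\forall r.(C\sqcap D)$. A result other than $\bot$ is a possibly empty conjunction of distinct names and of at most one $\forall r.C_r$ per role, with $C_r\neq\top$. Put $C_r=\top$ for the other roles. Such a concept is satisfiable, and its values at elements without successors determine its top-level names. Its values at elements that satisfy all names and have a single successor, via $r$, determine $C_r$ up to equivalence. Uniqueness follows by induction, and minimality follows as before.

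\smallskip\noindent\emph{Case $O\subseteq\{\neg,\exists,\forall\}$.} Simplify $\nnf(C)$ by $\exists r.\bot\to\bot$ and $\forall r.\top\to\top$. By induction, a result other than $\top$ and $\bot$ is neither valid nor unsatisfiable. It is a literal iff its value at the root of a tree depends on the label of the root. Otherwise it has the form $Qr.E$. Then its value at an element without successors determines $Q$, only the $r$-successors of the root influence it, and roots with a single successor determine $E$ up to equivalence. So the result is unique, and it is the negation normal form of every minimal concept in the class. Let $\can(C)$ be this result if it lies in $\Lmc(O)$. If it does not, then $O$ is $\{\neg,\exists\}$ or $\{\neg,\forall\}$, and we take the unique $\Lmc(O)$ concept with this negation normal form that avoids $\neg\neg$, $\neg\top$, and $\neg\bot$.\qed
\end{proof}

\section{Exponential Redundancy}\label{sec:redundancy}

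Outside the tame fragments, polynomial symmetry breakers cannot even come close to being complete.

\begin{theorem}\label{thm:redundancy}
Assume $\coNP\not\subseteq\NPpoly$. Let $O$ be intermediate or rich, let $\Psi$ be a polynomial symmetry breaker for $\Lmc(O)$, and let $0<\varepsilon<1$. Then there are pairs $(k,\Sigma)$ with arbitrarily large $k$ such that
\[\rho_\Psi(k,\Sigma)\ \ge\ 2^{(k+|\Sigma|)^{1-\varepsilon}}.\]
\end{theorem}

The idea is to build concepts from $t$ pairs of propositional formulas. If exactly one formula of each pair is satisfiable, a minimal concept reveals which one, and some such concept has to survive. Survival is a nondeterministic test, and such tests cannot certify unsatisfiability. Hence concepts for most of the $2^t$ possible answers still survive when all the formulas are satisfiable, and at that point these concepts are equivalent.

We view the bit strings of length $n$ as 3CNF formulas, under an encoding that allows padding. The first lemma makes the claim about nondeterministic tests precise. Its proof is the minimax argument familiar from hard-core distributions~\cite{Imp95} and instance compression~\cite{Dru15}.

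\begin{lemma}\label{lem:minimax}
Assume $\coNP\not\subseteq\NPpoly$ and let $p$ be a polynomial. For infinitely many $n$, there are distributions $\mu^+$ on the satisfiable and $\mu^-$ on the unsatisfiable formulas of length $n$ such that every nondeterministic circuit $T$ of size at most $p(n)$ satisfies
\[\Pr_{x\sim\mu^+}[T\text{ accepts }x]\ \ge\ \Pr_{x\sim\mu^-}[T\text{ accepts }x]-1/p(n).\]
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which one player picks a satisfiable $x^+$ and an unsatisfiable $x^-$, while the other picks $T$ and receives $T(x^-)-T(x^+)$. If the value is at most $1/p(n)$, the marginals of an optimal strategy of the first player are as required.

Suppose that the value is larger for all large $n$. By the minimax theorem, some distribution on circuits accepts every $x^-$ with a probability that exceeds that of every $x^+$ by more than $1/p(n)$. By Hoeffding's inequality and a union bound, a list of $O(np(n)^2)$ circuits approximates all $2^n$ acceptance probabilities within $1/(3p(n))$. So there is a threshold $j$ such that $x$ is unsatisfiable iff at least $j$ circuits in the list accept it. A nondeterministic circuit of polynomial size can test this, which gives $\coNP\subseteq\NPpoly$.\qed
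\end{proof}

An \emph{$(n,t)$-tuple} is a tuple $\mathbf x=(x_1^0,x_1^1,\ldots,x_t^0,x_t^1)$ of formulas of length $n$. It has \emph{pattern} $b\in\{0,1\}^t$ if $x_i^c$ is satisfiable exactly for $c=b_i$.

\begin{definition}
A \emph{decoder} for $\Lmc(O)$ consists of a polynomial $q$, signatures $\Sigma_{n,t}$ of size at most $t\,q(n)$, and an \NP{} relation $R(\mathbf x,b,D)$ between $(n,t)$-tuples, vectors in $\{0,1\}^t$, and $\Lmc(O)$ concepts, such that:
\begin{description}
\item[\normalfont(D1)] If $\mathbf x$ has pattern $b$, then there is an $\Lmc(O)$ concept $C$ over $\Sigma_{n,t}$ of size at most $t\,q(n)$ such that $R(\mathbf x,b,D)$ for every minimal $D\equiv C$.
\item[\normalfont(D2)] If all entries of $\mathbf x$ are satisfiable, $b\neq b'$, $R(\mathbf x,b,D)$, and $R(\mathbf x,b',D')$, then $D\equiv D'$ and $D\neq D'$.
\end{description}
\end{definition}

\begin{proposition}\label{prop:decoder}
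If $O$ is intermediate or rich, then $\Lmc(O)$ has a decoder.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:redundancy}]
Take a decoder and put $t=n^d$, $\kappa=t\,q(n)$, and $\Sigma=\Sigma_{n,t}$. We choose the constant $d$ so that $(2\kappa)^{1-\varepsilon}\le t-1-\log_2\kappa$ for all large $n$.

For $b\in\{0,1\}^t$, let $T_b$ be the following nondeterministic circuit on $(n,t)$-tuples $\mathbf x$. It guesses some $k\le\kappa$ and a model of $\varphi_{k,\Sigma}\wedge\psi_{k,\Sigma}$, and verifies $R(\mathbf x,b,D)$ for the encoded concept $D$. Some polynomial $p(n)\ge 2t$ bounds the size of every $T_b$. Take a large $n$ and distributions $\mu^+,\mu^-$ as provided by Lemma~\ref{lem:minimax} for $p$.

Draw the entries $x_i^{b_i}$ from $\mu^+$ and the other $t$ entries from $\mu^-$, all independently. By (D1) and Definition~\ref{def:breaker}, $T_b$ accepts with probability $1$. Now switch these $t$ entries to $\mu^+$, one at a time. Fixing all entries but one leaves a circuit of size at most $p(n)$, so each switch lowers the acceptance probability by at most $1/p(n)$. Hence $T_b$ accepts with probability at least $1/2$ when all entries are drawn from $\mu^+$.

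This last distribution does not depend on $b$. So some tuple of satisfiable formulas is accepted by at least $2^{t-1}$ of the circuits $T_b$. By (D2), there are $2^{t-1}$ distinct and pairwise equivalent survivors of size at most $\kappa$. At least $2^{t-1}/\kappa$ of them have the same size $k$, and the bound follows from $k+|\Sigma|\le2\kappa$. There are at most $(2\kappa+5)^k$ concepts of size $k$ over $\Sigma$, so $k$ tends to infinity with $n$.\qed
\end{proof}

The theorem remains true if concepts are counted up to AC. Indeed, using a second copy of the variables, one turns $\Psi$ into a polynomial symmetry breaker whose survivors are the sorted forms of the survivors of $\Psi$.

It remains to prove Proposition~\ref{prop:decoder}. The main difficulty is that $R$ must certify equivalence, although equivalence is \coNP-hard already in the quantifier-free cases. We therefore need concepts that are hard to minimize, while all their minimal forms are visibly equivalent to them. For a simple graph $\Gamma=(V,E)$, take concept names $X_u$ and $Z_{e,j}$ and put
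\[F_\Gamma=\bigsqcup_{e=\{u,v\}\in E}(X_u\sqcap X_v\sqcap Z_e),\qquad Z_e=Z_{e,1}\sqcap Z_{e,2}\sqcap Z_{e,3}\sqcap Z_{e,4}.\]
The \emph{terms} of a concept built from names with $\sqcap$ and $\sqcup$ are the sets of leaves obtained by multiplying out. A leaf has one term, a disjunction has the terms of both children, and a conjunction has all unions of one term from each child. We call $D$ a \emph{factorization} of $\Gamma$ if $\nnf(D)$ is such a concept and has exactly $|E|$ terms, one for each edge $e=\{u,v\}$, whose leaves carry precisely the names $X_u,X_v,Z_{e,1},\ldots,Z_{e,4}$. This implies $D\equiv F_\Gamma$. It can be checked in polynomial time by computing the terms bottom-up and stopping once there are more than $|E|$.

A leaf is \emph{shared} if it belongs to at least two terms, and $W(D)$ is the set of all $u\in V$ with a shared leaf $X_u$. Let $\tau(\Gamma)$ be the size of a minimum vertex cover, and $\unc_\Gamma(W)$ the number of edges without an endpoint in $W$.

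\begin{lemma}\label{lem:factor}
Let $\{\sqcap,\sqcup\}\subseteq O$ or $\{\neg,\sqcap\}\subseteq O$, and let $\Gamma$ have two disjoint edges. Every minimal $\Lmc(O)$ concept $D\equiv F_\Gamma$ is a factorization of $\Gamma$, and
\[2|W(D)|+\unc_\Gamma(W(D))\le 2\tau(\Gamma).\]
\end{lemma}

We prove the lemma in the appendix. Reducing from covering problems and weighting a variable by a conjunction of copies are established techniques in formula minimization~\cite{HW02,BU11}. What we need in addition is the description of \emph{all} minimal concepts.

\begin{proof}[of Proposition~\ref{prop:decoder}]
Up to duality, either $O$ is as in Lemma~\ref{lem:factor} or $O=\{\exists,\forall,\sqcap\}$.

\smallskip\noindent\emph{Case 1: $O$ is as in Lemma~\ref{lem:factor}.} Given $\mathbf x$, make the variables of its entries disjoint and take fresh variables $y_1,\ldots,y_t$. Add the literal $y_i$ to every clause of $x_i^0$ and $\neg y_i$ to every clause of $x_i^1$, and convert the conjunction of all clauses to a 3CNF $\Phi$. If $\mathbf x$ has pattern $b$, then $\Phi$ is satisfiable and every model sets $(y_1,\ldots,y_t)$ to $b$. The textbook reduction to vertex cover~\cite{GJ79} turns $\Phi$ into a graph $\Gamma_0$ of linear size with a vertex for each literal. If $\Phi$ is satisfiable, the literals in any minimum vertex cover of $\Gamma_0$ form a model of $\Phi$.

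Obtain $\Gamma$ from $\Gamma_0$ by replacing each vertex with three copies and each edge with all nine edges between the respective copies. Then $\tau(\Gamma)\le3\tau(\Gamma_0)$, and $F_\Gamma$ can be written in $\Lmc(O)$ with size $t\cdot\mathrm{poly}(n)$. Numbering the names consecutively gives a signature $\Sigma_{n,t}$ of size $t\cdot\mathrm{poly}(n)$ that serves all $(n,t)$-tuples. Let $R(\mathbf x,b,D)$ hold if $D$ is a factorization of $\Gamma$ and, for all $i$, we have $b_i=1$ iff $W(D)$ contains a copy of $y_i$. Condition (D2) holds because all factorizations of $\Gamma$ are equivalent and $D$ determines $b$.

For (D1), let $\mathbf x$ have pattern $b$ and let $D\equiv F_\Gamma$ be minimal. Let $w_u$ be the number of copies of the vertex $u$ of $\Gamma_0$ in $W(D)$. Form a random set $U$ by including each $u$ independently with probability $w_u/3$. By Lemma~\ref{lem:factor},
\[\mathbb E\big[6|U|+9\,\unc_{\Gamma_0}(U)\big]=2|W(D)|+\unc_\Gamma(W(D))\le6\tau(\Gamma_0).\]
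Every set $U$ satisfies $|U|+\unc_{\Gamma_0}(U)\ge\tau(\Gamma_0)$. So the random variable is always at least $6\tau(\Gamma_0)$, with equality only for minimum vertex covers. Every outcome of positive probability is therefore a minimum vertex cover. This applies to $\{u\mid w_u>0\}$, and $R(\mathbf x,b,D)$ follows.

\smallskip\noindent\emph{Case 2: $O=\{\exists,\forall,\sqcap\}$.} We use two results of Donini et al.~\cite{DHL92,DLNN97}. Subsumption between $\Lmc(O)$ concepts is in \NP. Moreover, a 3CNF $x$ can be translated in polynomial time into an $\Lmc(O)$ concept $U(x)$, with a single role name $r$ and no concept names, that is unsatisfiable iff $x$ is satisfiable. With fresh role names $s_i$ and concept names $B_i^0,B_i^1$, put
\[C_{\mathbf x,b}=\bigsqcap_{i=1}^t\forall s_i.\big(U(x_i^{1-b_i})\sqcap B_i^{b_i}\big).\]
Let $\Sigma_{n,t}$ consist of $r$ and these fresh names. Let $R(\mathbf x,b,D)$ hold if $D\equiv C_{\mathbf x,b}$ and $B_i^c$ occurs in $D$ exactly for $c=b_i$. This relation is in \NP.

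If $\mathbf x$ has pattern $b$, then every $U(x_i^{1-b_i})$ is satisfiable. So $C_{\mathbf x,b}$ depends on each $B_i^{b_i}$, and these names occur in every equivalent concept. By Lemma~\ref{lem:basic}, a minimal one contains no $B_i^{1-b_i}$. This gives (D1). If all entries of $\mathbf x$ are satisfiable, then $C_{\mathbf x,b}\equiv\bigsqcap_i\forall s_i.\bot$ for every $b$, which gives (D2).\qed
\end{proof}

\section{Complexity of Complete Symmetry Breaking}\label{sec:exact}

For the intermediate fragments, the assumption in Theorem~\ref{thm:redundancy} is necessary. For the rich ones, a weaker assumption already rules out completeness.

\begin{theorem}\label{thm:exact}
$\Lmc(O)$ has a complete polynomial symmetry breaker if and only if
\begin{enumerate}
\item $\coNP\subseteq\NPpoly$, in case $O$ is intermediate;
\item $\PSpace\subseteq\NPpoly$, in case $O$ is rich.
\end{enumerate}
\end{theorem}

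The new ingredient is the lower bound in Point~2. For concepts $G,B,H$, consider
\begin{equation}\label{eq:modular}
C^0=G\sqcup(B\sqcap H)\qquad\text{and}\qquad C^1=(G\sqcup B)\sqcap H.
\end{equation}
These are equivalent iff $G\sqsubseteq H$. We choose $G$ and $H$ so that this subsumption is \PSpace-hard to decide, while neither concept can be shortened by exploiting it. This leads to the following proposition, proved in the appendix.

\begin{proposition}\label{prop:rigid}
Let $O$ be rich. From a quantified Boolean formula $\Theta$, one can compute in polynomial time $\Lmc(O)$ concepts $C^0,C^1$, and there is a set of \emph{standard} concepts, decidable in polynomial time given $\Theta$, such that:
\begin{enumerate}
\item $\Theta$ is true iff $C^0\not\equiv C^1$;
\item every standard concept is equivalent to $C^0$ or to $C^1$;
\item all minimal concepts that are equivalent to $C^0$ or to $C^1$ are standard and have the same size.
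\end{enumerate}
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:exact}]
For the ``if'' directions, call a model of $\varphi_{k,\Sigma}$ \emph{canonical} if it encodes a minimal concept and is the lexicographically least model that encodes an equivalent one. If canonicity is in \NPpoly, with $k$ in unary, then the Tseitin encodings of the corresponding nondeterministic circuits form a complete polynomial symmetry breaker.

Equivalence in \ALC{} is in \PSpace~\cite{SS91}, and hence so is canonicity. This settles the rich fragments. For the intermediate ones, equivalence is in the polynomial hierarchy \PH. It is in \coNP{} in the absence of quantifiers, and in \NP{} for $\{\exists,\forall,\sqcap\}$ as recalled above. For $\{\exists,\sqcap,\sqcup\}$ it is in \coNP: to refute $C\sqsubseteq D$, choose one child of every disjunction in $C$ so that no $\bot$ remains, and check that $D$ fails at the root of the tree described by the result. Thus canonicity is in \PH, and $\coNP\subseteq\NPpoly$ implies $\PH\subseteq\NPpoly$~\cite{Yap83}.

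The ``only if'' direction of Point~1 follows from Theorem~\ref{thm:redundancy}. For Point~2, let $\Psi$ be complete and polynomial. After renaming, the concepts of Proposition~\ref{prop:rigid} are over a signature $\Sigma$ of polynomial size that depends only on the length of $\Theta$. We claim that $\Theta$ is true iff, for some $k\le\size{C^0}$, two distinct standard concepts survive $\psi_{k,\Sigma}$. If $\Theta$ is true, then the surviving minimal equivalents of $C^0$ and $C^1$ are such a pair. If $\Theta$ is false, then all standard concepts are equivalent, and completeness excludes such a pair. A nondeterministic circuit of polynomial size can guess $k$ and the two models, so $\PSpace\subseteq\NPpoly$.\qed
\end{proof}

\section{Conclusion and Future Work}

We determined for every syntactic fragment of \ALC{} whether polynomially many clauses can break all symmetries of bounded fitting. Unless the polynomial hierarchy collapses, the best achievable redundancy is either $1$ or exponential. This confirms the expectation of Funk et al.\ for \ALC, whereas for \EL{} and the other tame fragments polynomially many clauses suffice.

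Our lower bounds concern the worst-case search space, and do not by themselves bound the running time of a solver. They also use two features of the setting that suggest further questions. First, the signature grows with $k$, and we leave open whether the classification of the quantified fragments persists over a fixed signature. Second, the clauses do not depend on the examples. Clauses that do could also identify concepts that agree only on the given data, and it would be interesting to know how much redundancy they must leave.

\appendix

\section{Proofs for Section~\ref{sec:prelims}}

\begin{proof}[of Lemma~\ref{lem:basic}]
For Point~1, consider the maximal subconcepts that are equivalent to a constant. By maximality, each is the child of a binary node, has the neutral value for that node, and has a non-constant sibling. Together they contain the $j$ leaves, and we delete them all.

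For Point~2, suppose that a role name $r$ occurs in $D$ but not in $C$. Replacing every $\exists r.E$ by $\bot$ and every $\forall r.E$ by $\top$ amounts to interpreting $r$ as empty, so it yields a smaller equivalent concept. Suppose next that a concept name $A$ occurs in $D$ but not in $C$. Then $D\neq A$, and substituting either constant for $A$ preserves size and equivalence. One of the two choices makes the parent of an occurrence of $A$ equivalent to a constant, so again $D$ is not minimal.\qed
\end{proof}

The next two sections share some terminology. The concepts $D$ and $\nnf(D)$ have the same leaves, binary nodes, and quantifier nodes, up to labels. A binary node is \emph{conjunctive} or \emph{disjunctive} according to its label in $\nnf(D)$. Two leaves \emph{meet} at their lowest common ancestor. Suppose that some leaves are \emph{marked}. A \emph{side} is a subconcept without marked leaves whose sibling contains a marked leaf, and it is \emph{attached} at its parent. When we evaluate a side, we mean its counterpart in $\nnf(D)$. The sides are pairwise disjoint and contain all unmarked leaves.

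\section{Proofs for Section~\ref{sec:redundancy}}

We prove Lemma~\ref{lem:factor}. Let $D\equiv F_\Gamma$ be minimal. By Lemma~\ref{lem:basic}, $D$ is quantifier-free and uses only names from $F_\Gamma$.

\medskip\noindent\textit{Claim 1.} Every $Z_{e,j}$ occurs exactly once in $D$.

\smallskip\noindent\textit{Proof of Claim 1.} It occurs because $F_\Gamma$ depends on it. Suppose that all four names of some edge $e=\{u,v\}$ occur at least twice. Substitute $\bot$ for them. By Lemma~\ref{lem:basic}, we obtain a concept equivalent to $F_{\Gamma-e}$ of size at most $\size{D}-16$. Adding the disjunct $X_u\sqcap X_v\sqcap Z_e$ costs $12$ nodes and at most three negations, which contradicts minimality.

So some $Z_{e,j}$ occurs only once. If another name $Z_{e,j'}$ occurs at least twice, substituting $\top$ for it saves at least four nodes. Replacing the leaf $Z_{e,j}$ by $Z_{e,j}\sqcap Z_{e,j'}$ then restores equivalence at the cost of two nodes, again a contradiction.\hfill$\dashv$

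\medskip
Mark the $Z$-leaves. They are unnegated in $\nnf(D)$, since $F_\Gamma$ is monotone and depends on each of them. By fixing all other names, $F_\Gamma$ can be turned into the conjunction of any two $Z$-names of the same edge, and into the disjunction of any two $Z$-names of different edges. Hence $Z$-leaves of the same edge meet at a conjunctive node, and $Z$-leaves of different edges at a disjunctive one.

Say that an edge is \emph{below} a node if one of its $Z$-leaves is. We observe:
\begin{itemize}
\item[$(\dagger)$] If two edges $e\neq f$ are below a node, then so are all four $Z$-leaves of $e$.
\end{itemize}
Indeed, a missing leaf would meet a $Z$-leaf of $e$ and a $Z$-leaf of $f$ at the same node. It follows that no other edge is below the lowest common ancestor of the four $Z$-leaves of $e$.

\medskip\noindent\textit{Claim 2.} $D$ is a factorization of $\Gamma$. All sides are attached at conjunctive nodes, and a leaf of a side attached at $c$ belongs to the terms of exactly the edges below $c$.

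\smallskip\noindent\textit{Proof of Claim 2.} Obtain $D'$ by deleting all sides attached at disjunctive nodes, so that $D'\sqsubseteq D$. Let $\mathcal S_e$ be the set of sides attached at conjunctive nodes that have $e$ below them. The observations above and distributivity give
\begin{equation}\label{eq:expand}
D'\equiv\bigsqcup_{e\in E}\Big(Z_e\sqcap\bigsqcap_{S\in\mathcal S_e}S\Big).
\end{equation}
We show that $\bigsqcap_{S\in\mathcal S_e}S\equiv X_u\sqcap X_v$ for $e=\{u,v\}$. Make the $Z$-names of $e$ true and all other $Z$-names false. If all $S\in\mathcal S_e$ hold, then so do $D'$, $D$, and thus $X_u\sqcap X_v$. Conversely, if $X_u\sqcap X_v$ holds, then $D$ is true and becomes false when any $Z_{e,j}$ is made false. This is impossible if a false side is attached conjunctively above the only leaf $Z_{e,j}$.

For a conjunctively attached side $S$, let $V(S)$ be the set of all $u$ such that $S$ is false when $X_u$ is the only false name. By the equivalence just shown, $\bigcup_{S\in\mathcal S_e}V(S)=e$. Moreover, $S$ holds when all names are true, so $X_u$ occurs in $S$ for each $u\in V(S)$. In $\nnf(D')$, replace each $S$ by $\bigsqcap_{u\in V(S)}X_u$, or delete it if $V(S)=\emptyset$. By the expansion~\eqref{eq:expand}, the result is equivalent to $F_\Gamma$.

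The result cannot have fewer leaves than $D$. If $\sqcup\in O$, it would be a smaller $\Lmc(O)$ concept, as it is negation-free. If $\sqcup\notin O$, conjunctive nodes lie under an even number of negations, so the same changes could be made in $D$ itself and would decrease its size. Hence $D'=D$, and every side $S$ has exactly $|V(S)|\in\{1,2\}$ leaves. By the definition of $V(S)$, such a side is $X_u$ or $X_u\sqcap X_v$ in $\nnf(D)$. The expansion~\eqref{eq:expand} now lists the terms, and the claim follows.\hfill$\dashv$

\medskip\noindent\textit{Claim 3.} With $W=W(D)$, the concept $D$ has at least $5|E|+|W|+\unc_\Gamma(W)$ leaves.

\smallskip\noindent\textit{Proof of Claim 3.} Suppose that the term of $e=\{u,v\}$ contains a shared leaf $X_u$ and a shared leaf $X_v$. By $(\dagger)$, their sides are attached at ancestors of $Z_{e,1}$. Some edge $f\neq e$ is below the lower of these nodes, and thus below both. Then $f$ contains $u$ and $v$, which is impossible. So every term has an unshared $X$-leaf, and it has two if its edge is disjoint from $W$. In addition there are $4|E|$ $Z$-leaves and at least $|W|$ shared $X$-leaves.\hfill$\dashv$

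\medskip
Let $U$ be a minimum vertex cover and $\tau=|U|$. Assign each edge to one of its endpoints in $U$, and let $E_u$ be the non-empty set of edges assigned to $u$. Then
\begin{equation}\label{eq:cover}
F_\Gamma\equiv\bigsqcup_{u\in U}\Big(X_u\sqcap\bigsqcup_{e=\{u,v\}\in E_u}(X_v\sqcap Z_e)\Big),
\end{equation}
and the right-hand side has $5|E|+\tau$ leaves. If $\sqcup\in O$, minimality and Claim~3 give $|W|+\unc_\Gamma(W)\le\tau$, which implies the inequality in the lemma.

If $\sqcup\notin O$, we also have to count negations. Rewriting~\eqref{eq:cover} by De Morgan's laws takes at most $1+2\tau+|E|$ of them, so
\[\size{D}\le 2(5|E|+\tau)-1+(1+2\tau+|E|)=11|E|+4\tau.\]
Call a maximal connected set of disjunctive nodes of $\nnf(D)$ a \emph{block}. In $D$, disjunctive nodes lie under an odd number of negations, while conjunctive nodes and leaves lie under an even number. A block with $d$ nodes therefore needs a negation above it and one on each of its $d+1$ outgoing branches, and different blocks need different negations.

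There are at least $|E|-1$ disjunctive nodes, since the leaves $Z_{e,1}$ meet pairwise at such nodes. There are also at least $|W|+1$ blocks. To see this, take a shared leaf $X_u$ whose side is attached at $c$. Two edges below $c$ meet in a block, which lies below $c$ because $c$ is conjunctive. At least two edges are below this block and all of them contain $u$, so the block determines $u$. The block in which two disjoint edges meet is a further one. Thus $D$ has at least $|E|-1+2(|W|+1)$ negations. With Claim~3, we get
\[\size{D}\ge 11|E|+4|W|+2\,\unc_\Gamma(W).\]
Comparing the two bounds on $\size{D}$ finishes the proof of Lemma~\ref{lem:factor}.\qed

\section{Proofs for Section~\ref{sec:exact}}

Throughout this section, $r$ is the only role name. We need two lemmas before proving Proposition~\ref{prop:rigid}. The first adapts the usual encoding of quantified Boolean formulas~\cite{SS91}, with literals replaced by quantifier chains in the style of~\cite{DHL92}. Hardness without concept names is known~\cite{Hem01}, but we need the following special form.

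\begin{lemma}\label{lem:qbf}
From a quantified Boolean formula $\Theta$, one can compute in polynomial time a concept $G_0$ built from $\top$ with $\sqcap,\sqcup,\exists r,\forall r$, and a number $m\ge2$ in unary, such that $\Theta$ is true iff $G_0\not\sqsubseteq\exists r^m.\top$.
\end{lemma}

\begin{proof}
Let $\Theta=Q_1p_1\cdots Q_np_n.\theta$ with $\theta$ in CNF. For $1\le i\le n$, represent the literals $p_i$ and $\neg p_i$ by the chains
\[L_i^+=\exists r^i.\forall r^{n+1-i}.\exists r.\top\qquad\text{and}\qquad L_i^-=\forall r^i.\exists r^{n+1-i}.\top.\]
Then $L_i^+\sqcap L_i^-\sqsubseteq\exists r^{n+2}.\top$. On the other hand, for each assignment $\alpha$ there is a tree $T_\alpha$ of height at most $n+1$ whose root satisfies the chains of all true literals. To build it, start a separate path of length $j$ at the root for every true $p_j$. Then, at every node of these paths whose depth $i$ is the index of a false $p_i$, attach a new path that reaches depth $n+1$. The original paths still end in leaves, so $L_j^+$ holds for true $p_j$. For false $p_i$, every node at depth $i$ has a descendant at depth $n+1$, so $L_i^-$ holds.

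Let $\theta^*$ be $\theta$ with its literals replaced by their chains. Let $\circ_i$ be $\sqcap$ if $Q_i=\forall$ and $\sqcup$ otherwise. Put $m=2n+2$ and
\[G_0=\forall r^n.\theta^*\sqcap\bigsqcap_{i=1}^n\forall r^{i-1}.\big((\exists r.\forall r^{n-i}.L_i^+)\circ_i(\exists r.\forall r^{n-i}.L_i^-)\big).\]
If $\Theta$ is true, take the tree of a winning strategy and identify each leaf with the root of $T_\alpha$ for its assignment $\alpha$. The result has height less than $m$, and its root satisfies $G_0$.

Conversely, let $d$ satisfy $G_0$ but not $\exists r^m.\top$. The $i$-th conjunct provides successors for both values of a universal $p_i$ and for some value of an existential $p_i$. Following them from $d$ defines a strategy. Each play ends at an element that satisfies $\theta^*$ and the chains of all chosen literals. This element satisfies no chain of an opposite literal, since otherwise a path of length $m$ would start at $d$. So the chosen assignment satisfies $\theta$.\qed
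\end{proof}

A concept is \emph{read-once} if it is built with $\sqcap,\sqcup,\exists r,\forall r$ from concept names, none of which occurs twice. It is \emph{normal} if no $\exists r$ is directly above a $\sqcup$ and no $\forall r$ is directly above a $\sqcap$. Distributing $\exists r$ over $\sqcup$ and $\forall r$ over $\sqcap$, bottom-up, turns a read-once $C$ in polynomial time into an equivalent normal read-once concept $\nf(C)$. We write $C\approx D$ if $C$ and $D$ agree on all \emph{serial} interpretations, that is, those in which every element has a successor. The second lemma extends the uniqueness of propositional read-once formulas~\cite{KLNSW93}.

\begin{lemma}\label{lem:readonce}
Normal read-once concepts $C\approx D$ are equal up to AC.
\end{lemma}

\begin{proof}
On serial interpretations, a read-once concept is true if all its names are true everywhere, and false if they are false everywhere. A \emph{loop} is an element that is its own only successor. On loops, a read-once concept acts as a propositional read-once formula. It therefore depends on all its names, and its values determine whether two names meet at $\sqcap$ or at $\sqcup$.

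\smallskip\noindent\textit{Claim.} If $E$ is normal and read-once, and $E\approx E_1\sqcap E_2$ for a read-once concept $E_1\sqcap E_2$, then $E$ is a conjunction. The dual statement holds for disjunctions.

\smallskip\noindent\textit{Proof of the claim.} Let $N_i$ be the set of names in $E_i$. Write $E=Q_1r.\cdots Q_jr.E'$, where the root of $E'$ is binary. Some name in $N_1$ meets some name in $N_2$ at this root, so $E'$ is a conjunction. Suppose that $j\ge1$. Then $Q_j=\exists$ by normality. Take a path with $j-1$ edges whose last element has two loops as successors, labeled $N_1$ and $N_2$. Since $E_1\sqcap E_2$ fails at both loops, so does $E'$, and $E$ fails at the start of the path. Making $N_2$ true everywhere does not affect $E_1$, but makes $E$, and hence $E_1$, true at the start. So $E_1$ was true there already, and by symmetry so was $E_2$. This contradicts $E\approx E_1\sqcap E_2$.\hfill$\dashv$

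\smallskip
We now use induction on the size. If one of $C,D$ is a conjunction, then both are, by the claim. Flatten them into conjuncts that are not conjunctions. Take a conjunct $C_1$ of $C$ and make all names outside $C_1$ true. Up to $\approx$, this turns $C$ into $C_1$ and each conjunct of $D$ into $\top$ or a read-once concept. The latter happens exactly for the conjuncts that share a name with $C_1$, and by the claim there is only one of these. By symmetry, the conjuncts of $C$ and $D$ pair off into concepts that have the same names and are related by $\approx$, so the induction hypothesis applies. Disjunctions are dual.

Otherwise, each of $C,D$ is a name or starts with a quantifier. Only a name depends on the label of the root of a tree, so if one of them is a name, then $C=D$. A root with two loops as successors, one with all names true and one with all names false, separates $\exists r.E$ from $\forall r.E'$. Finally, $Qr.E\approx Qr.E'$ implies $E\approx E'$, as roots with a single successor show.\qed
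\end{proof}

\begin{proof}[of Proposition~\ref{prop:rigid}]
Up to duality, $\{\sqcap,\exists\}\subseteq O$ or $O=\{\neg,\sqcap,\forall\}$. Take $G_0$ and $m$ from Lemma~\ref{lem:qbf}. Let $H$ be $\exists r^m.\top$ in the first case and the equivalent concept $\neg\forall r^m.\bot$ in the second, and put $h=\size{H}$.

For the moment, let $B$ be a concept name, and let $G$ be $\top\sqcap G_0$ with every $\top$ replaced by its own fresh name. Let $N$ be the total number of these names, including $B$. The two concepts in~\eqref{eq:modular} can be written in $\Lmc(O)$, with every name occurring once, in size less than some polynomially bounded $M$. Now replace each name by a conjunction of $M$ fresh names, its \emph{group}. From here on, $G,B,C^0,C^1$ denote the results. The \emph{guard group} is the one that stems from the first conjunct of $\top\sqcap G_0$. Note that $\size{C^b}<2NM+M$ for $b\in\{0,1\}$.

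We have $G\sqsubseteq G_0$, and the two agree when all names are true everywhere. As $H$ contains no names, $G\sqsubseteq H$ iff $G_0\sqsubseteq H$. Point~1 follows. Call $D$ \emph{standard} if $\nnf(D)$ is, up to AC, of the form
\[G'\sqcup(B\sqcap\exists r^m.\top)\qquad\text{or}\qquad(G'\sqcup B)\sqcap\exists r^m.\top,\]
where $G'$ is read-once and $\nf(G')$ equals $\nf(G)$ up to AC. This is decidable in polynomial time, and Point~2 is immediate.

For Point~3, let $D\equiv C^b$ be minimal. The concept $C^b$ is monotone in all names and satisfies $C^b\approx G\sqcup B$. So all its names occur in $D$, and by Lemma~\ref{lem:basic} no others do. Mark the names that occur exactly once in $D$. Their leaves are unnegated in $\nnf(D)$. Every group has a marked name, since otherwise $D$ has at least $(N+1)M$ leaves and is larger than $C^b$. Let $u$ be the number of unmarked names. Obtain $D^\circ$ from $D$ by deleting all sides, and $G^\circ,B^\circ$ from $G,B$ by deleting the unmarked names.

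\medskip\noindent\textit{Claim 1.} Up to AC, $\nnf(D^\circ)$ is $G'\sqcup B^\circ$ for a read-once $G'$ with $\nf(G')=\nf(G^\circ)$.

\smallskip\noindent\textit{Proof of Claim 1.} Consider the serial interpretations in which the unmarked names are true everywhere. Each side has one and the same value at all their elements. On these interpretations $D$ agrees with $G^\circ\sqcup B^\circ$, which depends on every marked name. So each side has the neutral value for the node at which it is attached, and $D^\circ\approx G^\circ\sqcup B^\circ$. By Lemma~\ref{lem:readonce}, the read-once concept $\nnf(D^\circ)$ has the normal form $\nf(G^\circ)\sqcup B^\circ$, up to AC. This normal form has exactly two disjuncts and contains names outside all quantifiers. Hence the root of $\nnf(D^\circ)$ is a disjunction, and its children have these two disjuncts as their normal forms.\hfill$\dashv$

\medskip
In particular, $D^\circ\equiv G^\circ\sqcup B^\circ$. We can reinsert each unmarked name as a conjunct next to a marked name of its group, at the cost of two nodes. Adding the conjunct $H$ next to a name from $B$ then gives a concept equivalent to $C^0$, and adding it at the root gives one equivalent to $C^1$. Both have size $\size{D^\circ}+2u+h+1$, so
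\begin{equation}\label{eq:budget}
\size{D}\le\size{D^\circ}+2u+h+1.
\end{equation}

Fix a marked name $Y$ of the guard group. Let $\Imc_\infty$ be the infinite path on which $Y$ is false and all other names are true everywhere, and let $\Imc_{m-1}$ be its initial segment with $m-1$ edges. We evaluate concepts at the first element.

\medskip\noindent\textit{Claim 2.} Some side $S$ is attached conjunctively above a leaf of $B^\circ$ and is false in $\Imc_{m-1}$. In every interpretation, $S$ is true at each element that satisfies $H$ and all unmarked names.

\smallskip\noindent\textit{Proof of Claim 2.} In $\Imc_{m-1}$, both $G$ and $H$ are false, and hence so is $D$. By Claim~1, $D$ would be true if all sides attached conjunctively above leaves of $B^\circ$ were. This gives $S$. Now let $d$ satisfy $H$ and all unmarked names. Without affecting $S$, make $Y$ false and $B^\circ$ true at $d$. Then $D$ holds at $d$, and it fails once any name of $B^\circ$ is made false at $d$. One such name has its only leaf below the node at which $S$ is attached, and no quantifier lies above that leaf. So $S$ must be true at $d$.\hfill$\dashv$

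\medskip
Thus $S$ distinguishes $\Imc_\infty$ from $\Imc_{m-1}$ and has quantifier depth at least $m$. If $O=\{\neg,\sqcap,\forall\}$, it also contains a negation in $D$: it lies under an even number of negations, and $\Lmc(\{\sqcap,\forall\})$ concepts remain true when edges are removed. In both cases, $S$ has at least $h-1$ unary nodes. If the sides have $\ell$ leaves in total, then
\begin{equation}\label{eq:spent}
\size{D}\ge\size{D^\circ}+2\ell+h-1.
\end{equation}
With~\eqref{eq:budget}, this gives $\ell\le u+1$. We also have $\ell\ge1$, and $\ell\ge2u$ because unmarked names occur at least twice. So $(u,\ell)$ is $(1,2)$ or $(0,1)$. In either case~\eqref{eq:budget} and~\eqref{eq:spent} are equalities, and $S$ has exactly $m$ quantifiers, all nested. Let $Qr.E$ be the innermost one in $\nnf(D)$.

Suppose that $(u,\ell)=(1,2)$. Then both leaves in sides carry the unmarked name $Z$. By Claim~2, $S$ stays true in $\Imc_\infty$ whichever value $Z$ takes at depth $m$. If $E$ were not equivalent to a constant, one such value would give $Qr.E$ the same truth value at depth $m-1$ as in $\Imc_{m-1}$, and $S$ would be false. So $E$ is equivalent to a constant and contains both occurrences of $Z$. But then $D$ does not depend on $Z$, a contradiction.

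Hence $(u,\ell)=(0,1)$. Now $S$ is the only side, and in $\nnf(D)$ it has the form $Q_1r.\cdots Q_mr.c$ for a constant $c$. Its values in $\Imc_\infty$ and $\Imc_{m-1}$ give $c=\top$ and $Q_m=\exists$. Suppose that $Q_i=\forall$ for some $i<m$. Attach to $\Imc_\infty$, at depth $i-1$, a second branch that ends at depth $m-1$. The root then satisfies $H$ but not $S$, contrary to Claim~2. So $S$ is $\exists r^m.\top$, and by Claims~1 and~2, $D$ is standard.

Finally, $\size{D}=\size{D^\circ}+h+1$, and we saw that both $C^0$ and $C^1$ have an equivalent concept of this size. This holds for either value of $b$, so the minimal sizes for $C^0$ and $C^1$ coincide.\qed
\end{proof}

\end{document}
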